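\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textit{Proof.} }{\hfill$\Box$\medskip}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Lower Bound for the Deformation of Thin Normal Ensembles into Hermitian Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider random normal matrices of large order $N$, with spectrum confined to a compact neighborhood of $[-2,2]$. The potential is $x^2/2+y^2/2\ep$, with $\ep$ small, plus a small harmonic polynomial of bounded degree. Move each eigenvalue separately to the real line, by any deterministic or random rule. We prove that the resulting law is at Bhattacharyya distance at least $cN\min(1,N\ep)^{3/2}$ from every Hermitian one-matrix model, however irregular its weight. For $\ep\le1/N$, taking real parts attains this order up to an exponentially small term. Hence such an ensemble can be made Hermitian in this way, with vanishing error in total variation, exactly when $\ep=o(N^{-5/3})$. We also find the limiting total variation distance between its Hermitian part and the Gaussian unitary ensemble.
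\end{abstract}

\section{Introduction and Statement of Results}

The eigenvalues of a random normal matrix form a gas of charges in the plane, and those of a random Hermitian matrix form a gas on the line. One expects to pass from the first to the second by making the potential steep in the imaginary direction. For an $N\times N$ normal matrix $M$ with potential $V$ and spectrum in a compact set $\Sigma$, the eigenvalues have the law
\begin{equation}\label{P}
d\PP\propto\prod_{i<j}|z_i-z_j|^2\prod_{i=1}^N e^{-NV(z_i)}\chi_\Sigma(z_i)\,d^2z_i .
\end{equation}
Elbau and Felder \cite{EF} treated $V=(|z|^2-2\re p)/t_0$ with $p=t_2z^2+\dots+t_{n+1}z^{n+1}$. If $V$ has a non-degenerate absolute minimum on $\Sigma$ at the origin and $t_0$ is small, the limiting density is uniform inside a polynomial curve. Veneziani, Pereira and Marchetti \cite{VPM} flattened this curve by taking
\begin{equation}\label{family}
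t_0=r^2s+o(s),\qquad t_2=\tfrac12\sqrt{1-s}\,e^{is^{\Delta_2}\varphi},\qquad t_j=s^{\Delta_j}\tau_j\quad(j\ge3).
\end{equation}
For small $r$ and all $\Delta_j>1$, they showed by balayage that the density tends to the semicircle law on $[-2r,2r]$ as $s\to0$. They describe this as a deformation into the Wigner ensemble, that is, the Gaussian unitary ensemble.

That theorem concerns equilibrium measures, so $N$ is sent to infinity first. We determine how far it can be strengthened to a statement about the ensembles themselves. Fyodorov, Khoruzhenko and Sommers \cite{FKS} found that local statistics pass from planar to linear behavior when $s$ is of order $1/N$. Rigorous results in this regime are due to Akemann, Cikovic and Venker \cite{ACV} and to Ameur and Byun \cite{AB}, and Bothner and Little \cite{BL} studied the spacings of the real parts. One might thus guess that $s\ll1/N$ suffices. The correct condition turns out to be $s\ll N^{-5/3}$, even if we may choose both the Hermitian model and the way in which each eigenvalue reaches the line.

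\medskip\noindent\textbf{Thin Ensembles.} Fix $n\ge1$, $a>2$, $\delta>0$ and $R$, and put $I=[-a,a]$ and $\Pi=I\times[-\delta,\delta]$. We call (\ref{P}) thin if $\Pi\subset\Sigma\subset\{|z|\le R\}$ and
\begin{equation}\label{V}
V(z)=\frac{x^2}{2}+\frac{y^2}{2\ep}+\re f(z),\qquad z=x+iy,
\end{equation}
where $0<\ep\le\ep_0$ and $f$ is a polynomial of degree at most $n+1$ with coefficients of modulus at most $\ep_0$. The small constant $\ep_0$, and the positive constants $c,C,N_0$ below, depend only on $n,a,\delta,R$.

This class covers (\ref{family}) for small $s$, provided that all $\Delta_j>1$ and that $[-2r,2r]$ lies in the interior of $\Sigma$. Indeed, for any $v=v(s)\to r^2$, the substitution $z\mapsto\sqrt v\,z$ gives (\ref{V}) with
\begin{equation}\label{dict}
1+\frac1\ep=\frac{4v}{t_0},\qquad
f(z)=\Big(\frac{v(1-2t_2)}{t_0}-\frac12\Big)z^2-\frac{2}{t_0}\sum_{j\ge3}v^{j/2}t_jz^j ,
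\end{equation}
so that $\ep\sim s/4$ and $f\to0$.

\medskip\noindent\textbf{Hermitian Ensembles and Sweepings.} A weight is any measurable $w\ge0$ on $\R$ with $0<\int(1+x^2)^{N-1}w\,dx<\infty$. It defines the Hermitian ensemble
\[
d\QQ_w\propto\prod_{i<j}(x_i-x_j)^2\prod_{i=1}^N w(x_i)\,dx_i .
\]
The Wigner ensemble $\WW$ has $w=e^{-Nx^2/2}$. A sweeping $S$ is any Markov kernel from $\Sigma$ to $\R$. Applying it independently to each eigenvalue gives a law $S\PP$ on $\R^N$. Examples are balayage onto $\R$ and Borel maps $\Sigma\to\R$. The map $z\mapsto\re z$ gives $\re\PP$, the eigenvalue law of the Hermitian part $(M+M^*)/2$. Both $w$ and $S$ may depend on $N$, $V$ and $\Sigma$.

\medskip
We compare laws by the total variation distance $\TV\in[0,1]$ and by the Bhattacharyya distance $B(P,Q)=-\log\int\sqrt{dP\,dQ}$. They are related by
\begin{equation}\label{BTV}
1-e^{-B}\le\TV\le\sqrt{1-e^{-2B}} .
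\end{equation}

\begin{theorem}\label{T1}
Let $\PP$ be a thin ensemble of order $N\ge N_0$.
\begin{itemize}
\item[1)] For every sweeping $S$ and every weight $w$,
\[
B(S\PP,\QQ_w)\ge cN\min(1,N\ep)^{3/2}.
\]
\item[2)] If $N\ep\le1$, the weight $w$ defined in (\ref{w}) satisfies
\[
B(\re\PP,\QQ_w)\le CN(N\ep)^{3/2}+Ce^{-cN}.
\]
\end{itemize}
Consequently, along any sequence of thin ensembles with $N\to\infty$, the distance $\inf_{S,w}\TV(S\PP,\QQ_w)$ tends to $0$ if and only if $\ep N^{5/3}\to0$, and tends to $1$ if and only if $\ep N^{5/3}\to\infty$.
\end{theorem}

For the Hermitian part and the Wigner ensemble, the limit of the distance can be computed. Let $\mathcal X$ be a Poisson process on $(0,\infty)$ with intensity $\gamma u^2du$, where $\gamma=32/(45\pi^2)$. For $\kappa\ge0$ put
\begin{equation}\label{Lk}
\mathcal L_\kappa=\lim_{K\to\infty}e^{-2\gamma\kappa K}\prod_{u\in\mathcal X,\ u\le K}\Big(1+\frac{2\kappa}{u^2}\Big).
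\end{equation}
The expression under the limit is a martingale of mean one. Its factor coming from $(1,K]$ is independent of the rest and has second moment at most $e^{4\gamma\kappa^2}$. So the limit exists and $\E\mathcal L_\kappa=1$. For a real polynomial $g$ with $g(2\cos t)=\sum c_k\cos kt$, write $|g|_*^2=\frac14\sum kc_k^2$.

\begin{theorem}\label{T2}
Consider a sequence of thin ensembles with $N\to\infty$ and
\[
\ep N^{5/3}\to\kappa\in[0,\infty],\qquad N\,\big|(\re f)|_\R\big|_*\to\beta\in[0,\infty].
\]
If $\kappa$ or $\beta$ is infinite, then $\TV(\re\PP,\WW)\to1$. Otherwise
\[
\TV(\re\PP,\WW)\longrightarrow\E\big(1-\mathcal L_\kappa\,e^{\beta\xi-\beta^2/2}\big)_+ ,
\]
where $\xi$ is a standard Gaussian variable independent of $\mathcal X$. This limit is zero only when $\kappa=\beta=0$.
\end{theorem}

\begin{corollary}\label{Cor}
In (\ref{family}) let all $\Delta_j>1$, let $[-2r,2r]$ lie in the interior of $\Sigma$, and let $s=s_N\to0$. Put $\Delta=\min\{\Delta_j:j\ge3,\ \re\tau_j\ne0\}$, with $\min\emptyset=\infty$. The Hermitian part of $M/\sqrt{v_N}$ approaches the Wigner ensemble in total variation, for some $v_N\to r^2$, if and only if
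\[
s=o\big(N^{-\max\{5/3,\;1/(\Delta-1)\}}\big).
\]
\end{corollary}

\begin{remark}
There is no conflict with the convergence of densities in \cite{VPM}. In the order of limits used there, $s$ is small and fixed while $N\to\infty$, and Theorem \ref{T1} gives $\TV(S\PP,\QQ_w)\ge1-e^{-cN}$ for all $S$ and $w$. The condition $\Delta>1$ also changes: the Hermitian part is asymptotically Wigner throughout the range $s=o(N^{-5/3})$ exactly when $\Delta\ge8/5$.
\end{remark}

\begin{remark}
Distances between unitarily invariant laws of Hermitian matrices equal the distances between their eigenvalue laws, so the results hold for the matrices too. It is essential that a sweeping treats each eigenvalue separately. A map allowed to see the whole spectrum can carry $\PP$ to any law.
\end{remark}

\begin{remark}
When $\ep=N^{-5/3}$, the imaginary parts have size $N^{-4/3}$. This is the size of the smallest Wigner gaps, found by Vinson \cite{Vinson} and by Ben Arous and Bourgade \cite{BB}. Their Poisson limit and Johansson's central limit theorem \cite{Jo} are inputs to Theorem \ref{T2}. Charlier \cite{Ch} treats the smallest gaps of planar gases with a fixed potential and raises the almost-Hermitian case. Theorem \ref{T1} does not follow from limit laws for gaps: an arbitrary sweeping destroys the geometry of the gas, and item 2) controls all statistics at once.
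\end{remark}

The lower bound rests on a difference of dimension. The orthonormal polynomials of an ensemble trace out a set in projective space, and repulsion between two eigenvalues is measured by an angle there. For a Hermitian ensemble this set is a real curve of length at most $\pi N$, whatever the weight. For a normal ensemble it lies on a complex curve, whose area cannot concentrate in small balls.

Section \ref{Basic} collects facts on determinantal processes, and Section \ref{Dens} bounds the correlation functions. Section \ref{Geo} contains the length and area estimates. Theorem \ref{T1} is proved in Section \ref{Sweep} and Theorem \ref{T2} in Section \ref{Wig}, with one lemma deferred to Appendix \ref{App}. Examples and conclusions occupy Sections \ref{Ex} and \ref{Con}.

\section{Basic Setting}\label{Basic}

\subsection{Correlation Functions}

Both kinds of ensembles are proportional to $\prod|z_i-z_j|^2\prod d\nu(z_i)$ for some measure $\nu$. Let $\Phi=(p_0,\dots,p_{N-1})$ be the vector of orthonormal polynomials of $\nu$, taken real when $\nu$ lives on $\R$. Then $\|\Phi(z)\|$ is the largest value of $|F(z)|$ over polynomials of degree less than $N$ and norm one in $L^2(\nu)$. The $k$-point correlation measures are Gram determinants (see \cite{Deift,Lyons}), and they obey the Hadamard--Fischer inequality:
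\begin{equation}\label{corr}
d\rho_k=\|\Phi(z_1)\wedge\dots\wedge\Phi(z_k)\|^2\,d\nu^{\otimes k},\qquad \rho_{k+l}\le\rho_k\otimes\rho_l .
\end{equation}
We write $\rho=\rho_1$, a measure of mass $N$, and use the same letter for a measure and its Lebesgue density. Let $\theta(z,z')\in[0,\pi/2]$ be the angle between the complex lines through $\Phi(z)$ and $\Phi(z')$. By (\ref{corr}) and orthonormality,
\begin{equation}\label{angle}
\rho_2=\sin^2\theta\;\rho\otimes\rho,\qquad\int\cos^2\theta(z,z')\,d\rho(z)=1\quad\text{for all }z'\in\C .
\end{equation}

If $\nu$ is supported in $|z|\le R$ and $g$ is Lipschitz on its support, then
\begin{equation}\label{var}
\Var\sum_i g(z_i)\le R^2\,\mathrm{Lip}(g)^2 .
\end{equation}
This is familiar for real weights \cite{PS}, and the proof is the same in the plane. If $\mathsf K$ is the projection onto polynomials of degree less than $N$, the variance equals $\frac12\iint|g(z)-g(z')|^2|\mathsf K(z,z')|^2d\nu\,d\nu$. For $g(z)=z$ this integral is $\sum_{k<N}\|(1-\mathsf K)zp_k\|^2$. Only $k=N-1$ contributes, and that term is at most $R^2$.

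\subsection{Labels}

A \emph{labelling} is a family of measurable functions $\phi_1,\dots,\phi_m\ge0$ with sum one. An eigenvalue at $z$ receives the label $k$ with probability $\phi_k(z)$, independently of the others. Let $N_k$ be the number of eigenvalues with label $k$. Then
\begin{equation}\label{fact}
\E N_k=\int\phi_k\,d\rho,\qquad \E N_k(N_k-1)=\int\phi_k\otimes\phi_k\,d\rho_2 .
\end{equation}

\begin{lemma}\label{NA}
Let $\mathcal K$ be a set of labels and $X=\#\{k\in\mathcal K:N_k\ge2\}$. Then $\E e^{tX}\le\exp((e^t-1)\E X)$ for every real $t$.
\end{lemma}

\begin{proof}
Andr\'eief's identity gives $\E\prod s_k^{N_k}=\det(\sum s_kA_k)$, where $A_k=\int\phi_k\Phi\Phi^*d\nu$. Write $A_k=\sum_{j=1}^Nv_{kj}v_{kj}^*$. Since $\sum A_k$ is the identity, the Gram matrix of the vectors $v_{kj}$ is an orthogonal projection. It defines a determinantal measure on the finite set of pairs $(k,j)$. By the Cauchy--Binet formula, its numbers of points in the blocks $\{k\}\times\{1,\dots,N\}$ have the same joint law as the $N_k$.

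Such a measure is negatively associated: increasing functions of disjoint sets of sites have nonpositive covariance \cite[Theorem 2.10]{Lyons}. The same then holds for decreasing functions. Hence $\E e^{tX}\le\prod_{k\in\mathcal K}\big(1+(e^t-1)\Pr(N_k\ge2)\big)$, and the claim follows.
\end{proof}

\subsection{Scales}

From now on $N\ge N_0$, and $W=V|_\R$. We set
\[
\sigma=\sqrt{\ep/N},\qquad \ell=\max(\sigma,1/N),\qquad
\alpha=\frac\sigma\ell=\min(1,\sqrt{N\ep}),\qquad \eta=N\sigma\ell=\max(\sigma,\ep).
\]
Here $\ell$ is the typical spacing and $\eta$ is the thickness of the gas. Let $a_1=(a+2)/2$. The symbol $e_N(x)$ stands for $1$ if $|x|\le a_1$ and for $e^{-cN}$ otherwise.

\section{Bounds on the Correlation Functions}\label{Dens}

We start with a weighted inequality of Bernstein--Walsh type.

\begin{lemma}\label{BW}
If $F$ is a complex polynomial of degree less than $N$, $x\in[-R,R]$ and $\zeta\in\C$, then
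\[
|F(x+\zeta)|^2e^{-NW(x)}\le CNe^{CN|\zeta|}e_N(x)\int_I|F|^2e^{-NW}dt .
\]
\end{lemma}

\begin{proof}
For small $\ep_0$ we have $W''\ge1/2$ on $[-R,R]$. The standard one-interval construction \cite[Chapter 6]{Deift} gives a probability measure $\mu$ on an interval $J=[b_-,b_+]$ with
\[
2\int\frac{d\mu(t)}{z-t}=W'(z)-H(z)\sqrt{(z-b_-)(z-b_+)} .
\]
By the implicit function theorem, $b_\pm$ are close to $\pm2$ and the polynomial $H$ is close to $1$. This Cauchy transform is therefore uniformly bounded. For a suitable constant $l$, the function $U(z)=2\int\log|z-t|\,d\mu(t)+l$ equals $W$ on $J$. It is uniformly Lipschitz on $\C$, of class $C^1$ on $\R$, and concave on each component of $\R\setminus J$. Thus
\begin{equation}\label{obst}
W(x)-U(x)\ge\tfrac14\operatorname{dist}(x,J)^2,\qquad |x|\le R .
\end{equation}

Normalize $\int_I|F|^2e^{-NW}=1$ and put $G=F\exp(-N\int\log(z-t)\,d\mu(t)-Nl/2)$. This function is bounded and holomorphic off $J$, vanishes at infinity, and has $|G|^2=|F|^2e^{-NU}$. Cauchy's formula around $J$ and the Cauchy--Schwarz inequality give $|G(z)|^2\le1/(\pi|\im z|)$.

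Now average $\log|F|^2$ over the circle of radius $1/N$ about $z$. The average of $\log|\im z'|$ on this circle is at least $-\log 2N$. Subharmonicity gives $|F(z)|^2\le CNe^{NU(z)}$ for all $z\in\C$. The Lipschitz bound and (\ref{obst}) complete the proof.
\end{proof}

\begin{proposition}\label{dens}
For a thin ensemble,
\begin{align}
\|\Phi(x+\zeta)\|^2e^{-NW(x)}&\le\frac{CN}{\min(\sigma,1/N)}\,e^{CN|\zeta|}e_N(x),&& |x|\le R,\ \zeta\in\C,\label{Phi2}\\
\rho(x+iy)&\le\frac{CN}{\eta}\,e^{-|y|/\eta}e_N(x),&& x+iy\in\Sigma.\label{rho2}
\end{align}
In particular, a disc of radius $t\ell$ with $t\le1$ has $\rho$-mass at most $Ct$.
\end{proposition}

\begin{proof}
Let $\deg F<N$ and $\int_\Sigma|F|^2e^{-NV}=1$. For $0\le y\le\min(\sigma,1/N)$ we have $NV(x+iy)\le NW(x)+C$. So some $y_0$ in this range satisfies
\[
\int_I|F(t+iy_0)|^2e^{-NW(t)}dt\le C/\min(\sigma,1/N).
\]
Lemma \ref{BW}, applied to $F(\cdot+iy_0)$, gives (\ref{Phi2}). Since $NV\ge NW+y^2/2\sigma^2-CN|y|$ on $\Sigma$, it follows that
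\begin{equation}\label{crude}
\rho(z)\le\frac{CN}{\min(\sigma,1/N)}\,e^{CN|y|-y^2/2\sigma^2}e_N(x).
\end{equation}
If $N\ep\le1$, then $\eta=\sigma\le1/N$, and this implies (\ref{rho2}).

Suppose $N\ep>1$, so that $\eta=\ep$, and put $u=|y|/\ep$. The right side of (\ref{crude}) is
\[
(CN/\ep)\,N\ep\,e^{N\ep(Cu-u^2/2)}e_N(x).
\]
This implies (\ref{rho2}) when $u$ exceeds a large constant $C'$. It also does so when $u\le C'$ and $|x|>a_1$, after decreasing $\ep_0$ and $c$. At any remaining point $z_0$, the disc of radius $\sigma$ lies in $\Pi$. The Laplacian of $V$ is the constant $1+1/\ep$, so there is a polynomial $h$ with
\begin{equation}\label{gauge}
e^{-NV(z)}=|e^{h(z)}|^2\exp\big(-(1+\ep)|z-z_0|^2/4\sigma^2\big).
\end{equation}
The mean value inequality for $|Fe^h|^2$ on that disc gives $\rho(z_0)\le C/\sigma^2=CN/\ep$.

For the last assertion, integrate (\ref{rho2}) over a vertical strip if $N\ep\le1$, and over the disc itself otherwise.
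\end{proof}

On the line we use the notation $x_{ij}=|x_i-x_j|$. Sums over pairs run over $i<j$.

\begin{proposition}\label{line}
Let $w$ vanish off $I$ and satisfy $c\le we^{NW}\le C$ on $I$. Then, for $\QQ_w$,
\begin{align}
\|\Phi(x+\zeta)\|^2w(x)&\le CNe^{CN|\zeta|},\label{Phi1}\\
\rho_k(x_1,\dots,x_k)&\le CN^k\prod_{j=2}^k\min(1,N^2x_{1j}^2),\qquad k=2,3.\label{rep}
\end{align}
Moreover, for $\lambda>0$,
\begin{equation}\label{sums}
\E\sum x_{ij}^{-2}\le CN^3,\qquad
\E\sum_{x_{ij}\le\lambda}x_{ij}^{-2}\le CN^4\lambda,\qquad
\E\sum_{x_{ij}>\lambda}x_{ij}^{-4}\le CN^4/\lambda .
\end{equation}
\end{proposition}

\begin{proof}
Lemma \ref{BW} gives (\ref{Phi1}). If $x_1,x_j\in I$ and $x_{1j}\le1/N$, Cauchy's estimate then gives $\|\Phi(x_j)-\Phi(x_1)\|^2w(x_j)\le CN^3x_{1j}^2$. For these $j$, replace $\Phi(x_j)$ by $\Phi(x_j)-\Phi(x_1)$ in the wedge product (\ref{corr}). Hadamard's inequality yields (\ref{rep}). Integrating the case $k=2$ yields (\ref{sums}).
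\end{proof}

\section{Length and Area in Projective Space}\label{Geo}

Suppose there are $m$ labels, so that a label is used $q=N/m$ times on average. We estimate the probability that it is used twice.

\subsection{Hermitian Ensembles}

The next argument uses Crofton's formula in the way that Edelman and Kostlan \cite{EK} use it to count real zeros of random polynomials.

\begin{proposition}\label{herm}
Let $w$ be any weight. Suppose that $\phi_k$ vanishes outside an interval $J_k$, and that the $J_k$ have disjoint interiors. Then, under $\QQ_w$, all but at most $m/16$ labels satisfy $\Pr(N_k\ge2)\le(80q)^4$.
\end{proposition}

\begin{proof}
The curve $x\mapsto\Phi(x)/\|\Phi(x)\|$ lies on the unit sphere of $\R^N$. By Crofton's formula, its length is $\pi$ times the mean number of its intersections with a uniformly random hyperplane through the origin. These intersections are zeros of a nonzero polynomial of degree less than $N$. So the length is at most $\pi(N-1)$.

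Let $l_k$ be the length of the part over $J_k$. Then $\theta\le l_k$ on $J_k\times J_k$, and (\ref{angle}) and (\ref{fact}) give $\Pr(N_k\ge2)\le l_k^2(\E N_k)^2$. Since $\sum_k(l_k+\E N_k)\le5N$, at most $m/16$ labels have $l_k+\E N_k>80q$.
\end{proof}

\subsection{Normal Ensembles}

For a thin ensemble, consider the normalized Fubini--Study area density
\[
\omega=\frac{\|\Phi\wedge\Phi'\|^2}{\pi\|\Phi\|^4}=\frac1{4\pi}\nabla^2\log\|\Phi\|^2,\qquad\int_\C\omega\,d^2z=N-1 .
\]
It is unchanged when $\Phi$ is multiplied by a nonvanishing holomorphic function.

\begin{lemma}\label{FS}
There is a Borel set $\mathcal G\subset\Sigma$ with $\rho(\mathcal G)\ge N/2$ on which $\alpha\rho\le C\omega$.
\end{lemma}

\begin{proof}
By (\ref{rho2}) we have $\alpha\rho\le C\ell^{-2}$ everywhere. It therefore suffices to find $\mathcal G$ on which $\omega\ge c\ell^{-2}$.

By (\ref{rho2}) again, we can fix $A$ so that $[-a_1,a_1]\times[-A\eta,A\eta]$ has $\rho$-mass at least $9N/10$. Cover this rectangle by disjoint squares of side $L\ell$, where $L\ge1$ is a constant. Since $1/\ell\le N$ and $\eta/\ell^2\le N$, at most $C(1+A)N/L$ squares are needed. Fix $L$ so that this is at most $N/20$. Call a square \emph{heavy} if its mass is at least $2$. The heavy squares have total mass at least $4N/5$. For small $\ep_0$ and large $N_0$, the disc of radius $2L\ell$ about the center of each square lies in $\Pi$.

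Let $E$ be a heavy square with center $z_0$. If $N\ep\le1$, let $h$ be the constant $-NW(\re z_0)/2$. Otherwise take $h$ from (\ref{gauge}). Put
\[
\Psi=\sqrt{\sigma\ell}\,e^h\Phi,\qquad \nu_0=\frac{e^{-NV}}{\sigma\ell\,|e^h|^2},
\]
so that $\rho=\|\Psi\|^2\nu_0$ on $\Pi$. We claim that
\begin{equation}\label{normal}
\|\Psi(z)\|\le C\quad\text{for }|z-z_0|<2L\ell,\qquad\int_E\nu_0\,d^2z\le C .
\end{equation}
If $N\ep\le1$, the disc is within distance $C/N$ of $\re z_0$. The claim then follows from (\ref{Phi2}) and from $\nu_0\le C(N/\sigma)e^{-y^2/2\sigma^2}$. If $N\ep>1$, then $\nu_0$ is comparable to $\sigma^{-2}$ on the disc, and the claim follows from (\ref{rho2}).

By (\ref{angle}), $\rho_2(E\times E)\ge\rho(E)^2-\rho(E)\ge2$. Together with (\ref{corr}) and (\ref{normal}), this gives $z_1,z_2\in E$ with $\|\Psi(z_1)\wedge\Psi(z_2)\|\ge c$. Project $\Psi(z_0+\ell\zeta)$ orthogonally onto the span of these two vectors. Its orthonormal coordinates $\psi_1(\zeta),\psi_2(\zeta)$ are holomorphic in $|\zeta|<2L$ and satisfy
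\[
|\psi_1|,|\psi_2|\le C,\qquad\max_{|\zeta|,|\zeta'|\le L}|\psi_1(\zeta)\psi_2(\zeta')-\psi_1(\zeta')\psi_2(\zeta)|\ge c .
\]
By Montel's theorem, the pairs with these properties form a compact family. Each pair is linearly independent, so its Wronskian has finitely many zeros in $|\zeta|\le L$. Given $t>0$, cover these zeros by open discs whose radii add up to at most $t$. On the rest of $|\zeta|\le L$ the Wronskian is bounded away from zero, and this remains true for all nearby pairs. By compactness, one lower bound $c(t)>0$ serves for the whole family.

Fix $t$ so small that the corresponding discs in the $z$-plane have total mass at most $1/2$, as Proposition \ref{dens} allows. On the rest of $E$,
\[
\pi\omega=\frac{\|\Psi\wedge\Psi'\|^2}{\|\Psi\|^4}\ge c\,\ell^{-2}|\psi_1\psi_2'-\psi_1'\psi_2|^2\ge c\,\ell^{-2}.
\]
We have kept at least three quarters of the mass of each heavy square, and hence mass at least $3N/5$ in all.
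\end{proof}

\begin{lemma}\label{Lel}
Let $\Gamma(z)=\int\cos^2\theta(z,z')\,d\omega(z')$. Then $\int\Gamma\,d\rho=N-1$, and
\[
\omega\{z':\sin\theta(z,z')<t\}\le32\,t^2\,\Gamma(z),\qquad0<t\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
The identity follows from (\ref{angle}). Choose unitary coordinates in which $\Phi(z)$ lies on the first axis, and put $v=(\Phi_2,\dots,\Phi_N)/\Phi_1$. Then $\|v(z')\|=\tan\theta(z,z')$. The map $\Phi$ embeds the Riemann sphere in projective space, so $v$ parametrizes a closed analytic curve in $\C^{N-1}$.

Lelong's theorem \cite[\S15.1]{Chirka} says that the area of such a curve in the ball of radius $u$, divided by $u^2$, is nondecreasing in $u$. This area is $\int_{\|v\|<u}\|v'\|^2d^2z'$. Also, where $\|v\|<1$,
\[
\tfrac14\|v'\|^2\le\pi\omega=\frac{\|v'\|^2+\|v\wedge v'\|^2}{(1+\|v\|^2)^2}\le\|v'\|^2 .
\]
So for $u\le1$ we obtain
\[
\omega\{\tan\theta<u\}\le4u^2\,\omega\{\tan\theta<1\}\le8u^2\,\Gamma(z).
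\]
Finally, $\sin\theta<t\le1/2$ implies $\tan\theta<2t$.
\end{proof}

\begin{proposition}\label{norm}
Consider any labelling of a thin ensemble with $\E N_k=q\le1$ for all $k$. Then at least $m/8$ labels satisfy $\Pr(N_k\ge2)\ge c\,\alpha q^3$.
\end{proposition}

\begin{proof}
Let $\mathcal G'=\mathcal G\cap\{\Gamma\le4\}$. Lemmas \ref{FS} and \ref{Lel} give $\rho(\mathcal G')\ge N/4$. They also give a constant $C_1\ge1$ such that
\begin{equation}\label{ball}
\rho\{z'\in\mathcal G':\sin\theta(z,z')<t\}\le C_1t^2/\alpha,\qquad z\in\mathcal G',\ t\le\tfrac12 .
\end{equation}
The measures $\mu_k=\phi_k\chi_{\mathcal G'}\rho$ have masses at most $q$, with average at least $q/4$. So at least $m/8$ of them have mass at least $q/8$.

Fix such a $k$ and choose $t^2=\alpha q/(16C_1)$. By (\ref{ball}), for each $z\in\mathcal G'$ the set where $\sin\theta(z,\cdot)\ge t$ has $\mu_k$-mass at least $q/16$. Hence
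\[
\E N_k(N_k-1)\ge\iint\sin^2\theta\,d\mu_k\,d\mu_k\ge t^2\cdot\frac q8\cdot\frac q{16}\ge c\,\alpha q^3 .
\]
By (\ref{corr}), $\E\binom{N_k}3\le\frac q3\E\binom{N_k}2$. Therefore
\[
\Pr(N_k\ge2)\ge\E\binom{N_k}2-2\,\E\binom{N_k}3\ge\frac13\,\E\binom{N_k}2 ,
\]
which proves the claim.
\end{proof}

\section{Sweeping onto the Real Line}\label{Sweep}

\subsection{The Hermitian Part}

In this subsection $N\ep\le1$, so that $\alpha=N\sigma$ and $\ep\le\alpha^2$. Let $\PP'$ be $\PP$ conditioned on all eigenvalues lying in $\Pi$. By (\ref{rho2}), this event has probability at least $1-Ce^{-cN}$. Define
\begin{equation}\label{w}
w(x)=\frac{\chi_I(x)}{\sqrt{2\pi}\,\sigma}\int_{-\delta}^{\delta}e^{-NV(x+iy)}dy,\qquad\QQ=\QQ_w .
\end{equation}
Given $x\in I$, let $y$ have density proportional to $e^{-NV(x+iy)}$ on $[-\delta,\delta]$. Attach such variables independently to the points $x_i$, and write $\E_y$ for the average over them. With $b(x)=-\im f'(x)$,
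\[
NV(x+i\sigma u)=NW(x)+u^2/2+\alpha b(x)u+O(\ep u^2).
\]
Gaussian integration gives, uniformly for $x\in I$,
\begin{gather}
w=\exp\big(-NW+\alpha^2b^2/2+O(\ep)\big),\label{wexp}\\
\E_y\,y=O(\alpha\sigma),\qquad\E_y\,y^2=\sigma^2(1+O(\alpha^2)),\qquad\E_y\,y^4e^{CN|y|}=O(\sigma^4).\label{mom}
\end{gather}
In particular, Proposition \ref{line} applies to $\QQ$.

Put $T_{ij}=(y_i-y_j)^2/x_{ij}^2$, so that $|z_i-z_j|^2=x_{ij}^2(1+T_{ij})$. Then
\begin{equation}\label{ratio}
\frac{d(\re\PP')}{d\QQ}=\frac\Lambda Z,\qquad\Lambda=\E_y\prod_{i<j}(1+T_{ij}),\qquad Z=\E_\QQ\Lambda .
\end{equation}
From (\ref{mom}) and $\log(1+T)\ge T-T^2/2$ we get
\begin{equation}\label{Tij}
\E_yT_{ij}=\frac{2\sigma^2(1+O(\alpha^2))}{x_{ij}^2},\qquad
\E_y\log(1+T_{ij})\ge\frac{2\sigma^2(1-C\alpha^2)}{x_{ij}^2}-\frac{C\sigma^4}{x_{ij}^4}.
\end{equation}
The leading terms of $\log\Lambda$ and $\log Z$ are of order $N\alpha^2$, which exceeds the bound $N\alpha^3$ that we want. The next lemma shows that they cancel.

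\begin{lemma}\label{Z}
$\log Z\le2\sigma^2\,\E_\QQ\sum x_{ij}^{-2}+CN\alpha^4$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the vector of orthonormal polynomials of $w$. By Andr\'eief's identity, $Z=\det A$, where $A=\int_I\E_y[\Phi\Phi^*(x+iy)]\,w(x)\,dx$. This matrix is positive definite, so
\[
\log Z\le\operatorname{Tr}A-N=\int_I\E_y[k(x,y)-k(x,0)]\,w(x)\,dx,
\]
where $k(x,y)=\sum_jp_j(x+iy)p_j(x-iy)$. This is an even polynomial in $y$. By (\ref{Phi1}), $|k(x,y)|w(x)\le CNe^{CN|y|}$ for complex $y$. If $k_2(x)$ is the coefficient of $y^2$, Cauchy's estimates give
\[
|k_2|\,w\le CN^3,\qquad|k(x,y)-k(x,0)-k_2(x)y^2|\,w(x)\le CN(N|y|)^4e^{CN|y|}.
\]
By (\ref{mom}), it follows that $\log Z\le\sigma^2\int k_2w\,dx+CN\alpha^4$.

To identify the integral, fix a real $y$ and integrate $|\det(\Phi(x_1+iy),\Phi(x_2),\dots,\Phi(x_N))|^2$ against $\prod w(x_i)dx_i$. Orthonormality and the Vandermonde formula give
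\[
\int_Ik(x,y)w(x)\,dx=N\,\E_\QQ\prod_{j\ge2}\Big(1+\frac{y^2}{x_{1j}^2}\Big).
\]
Comparing the coefficients of $y^2$ shows that $\int k_2w\,dx=2\,\E_\QQ\sum x_{ij}^{-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

\noindent\textit{Item 1).} Let $H$ be the distribution function of one swept eigenvalue, and let $m\ge N$. Give a point $x\in\R$ the label $\max(1,\lceil m\zeta\rceil)$, where $\zeta$ is chosen uniformly from $[H(x-),H(x)]$.

Under $S\PP$, the variable $\zeta$ of each eigenvalue is uniform on $[0,1]$. Sweeping followed by this rule is therefore a labelling of $\PP$ with $\E N_k=q=N/m$, and Proposition \ref{norm} applies. If $x<x'$, the label of $x$ never exceeds that of $x'$. So Proposition \ref{herm} applies to the same rule under $\QQ_w$.

Let $\mathcal K$ be the set of labels satisfying the conclusions of both propositions. It has at least $m/16$ elements. Define $X$ as in Lemma \ref{NA}. Adjoining labels by the same rule to both laws does not change $B$, so the Cauchy--Schwarz inequality gives
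\[
e^{-2B(S\PP,\QQ_w)}\le\E_{S\PP}\,e^{-X}\cdot\E_{\QQ_w}e^{X}.
\]
Apply Lemma \ref{NA} to the labellings of $\PP$ and of $\QQ_w$. We obtain
\[
2B(S\PP,\QQ_w)\ge cm\alpha q^3-Cmq^4=Nq^2(c\alpha-Cq).
\]
Take $m=\lceil N/(c_1\alpha)\rceil$ with a small constant $c_1$, so that $c_1\alpha/2\le q\le c_1\alpha$. The right side is then at least a constant times $N\alpha^3=N\min(1,N\ep)^{3/2}$.

\medskip\noindent\textit{Item 2).} In $\Lambda$, discard the factors with $x_{ij}\le\sigma$ and apply Jensen's inequality to the others. By (\ref{Tij}), and by (\ref{sums}) with $\lambda=\sigma$,
\[
\E_\QQ\log\Lambda\ge2\sigma^2\,\E_\QQ\sum x_{ij}^{-2}-CN^4\sigma^3-CN\alpha^4 .
\]
Since $N^4\sigma^3=N\alpha^3$, Lemma \ref{Z} and Jensen's inequality give
\[
B(\re\PP',\QQ)=-\log\E_\QQ\sqrt{\Lambda/Z}\le\tfrac12\,\E_\QQ\log(Z/\Lambda)\le CN\alpha^3 .
\]
As $\PP\ge(1-Ce^{-cN})\PP'$, passing from $\PP'$ to $\PP$ adds at most $Ce^{-cN}$. The final assertion of the theorem follows from (\ref{BTV}). \hfill$\Box$

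\section{Distance to the Wigner Ensemble}\label{Wig}

Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$, and put
\[
Y(g)=\sum_ig(x_i)-N\int g\,d\mu_{\rm sc},\qquad\mathcal X_N=\sum_{i<j}\delta_{N^{4/3}x_{ij}} .
\]
Let $\WW'$ be $\WW$ conditioned on $I^N$, an event of probability $1-O(e^{-cN})$. The following lemma is proved in Appendix \ref{App}.

\begin{lemma}\label{ind}
Let $g_N\to g$ be real polynomials of bounded degree. Under $\WW'$, the variables $Y(g_N)$ are bounded in $L^2$, and $(Y(g_N),\mathcal X_N)$ converges in law to $(|g|_*\xi,\mathcal X)$, with $\xi$ and $\mathcal X$ independent.
\end{lemma}

For such $g_N$, put $F_N(t)=\log\E_{\WW'}e^{-tY(g_N)}$. The tilted laws are again Hermitian ensembles on $I$, so (\ref{var}) gives $0\le F_N''\le C$. Since $F_N'(0)$ is bounded, each exponential moment of $Y(g_N)$ is bounded in $N$. Lemma \ref{ind} and convexity now give
\begin{equation}\label{laplace}
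F_N(t)\to t^2|g|_*^2/2,\qquad F_N'(t)\to t|g|_*^2 .
\end{equation}

\subsection{Proof of Theorem \ref{T2}}

The case $\kappa=\infty$ is contained in Theorem \ref{T1}. Assume $\kappa<\infty$, so that $\alpha^2=N\ep=O(N^{-2/3})$. Constants may now depend on the sequence, and it suffices to argue along subsequences. By (\ref{wexp}), $\QQ$ has density $1+o(1)$, uniformly, with respect to the ensemble $\QQ'$ with weight
\[
\chi_I\,e^{-Nx^2/2-g_N},\qquad g_N=N\re f-\alpha^2b^2/2 .
\]
We have $|g_N|_*\to\beta$. We subtract the constant term of $g_N$, which plays no role.

\medskip\noindent\textit{The case $\beta=\infty$.} We may assume that $\hat g_N=g_N/|g_N|_*$ converges. Form $F_N$ from $\hat g_N$. The mean of $Y(\hat g_N)$ under $\QQ'$ is $-F_N'(|g_N|_*)$, which tends to $-\infty$ by (\ref{laplace}) and monotonicity. By (\ref{var}), $Y(\hat g_N)$ has bounded variance under both $\QQ'$ and $\re\PP$.

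By Theorem \ref{T1}, the total variation distance between these two laws stays away from $1$. Chebyshev's inequality then shows that the two means differ by $O(1)$. Thus $Y(\hat g_N)\to-\infty$ in probability under $\re\PP$, while it is tight under $\WW$. Hence $\TV(\re\PP,\WW)\to1$.

\medskip\noindent\textit{The case $\beta<\infty$.} We may assume that $g_N$ converges. Then
\begin{equation}\label{tilt}
d\QQ/d\WW'=\exp\big(-Y(g_N)-\beta^2/2+o(1)\big),
\end{equation}
and these densities are uniformly integrable. By Lemma \ref{ind}, $\QQ$ and $\WW'$ are mutually contiguous, and $\mathcal X_N\to\mathcal X$ in law under $\QQ$ as well.

Fix $K>0$, let $\lambda=KN^{-4/3}$, and call a pair \emph{near} if $x_{ij}\le\lambda$. Put $A_K=N^{-8/3}\sum_{x_{ij}>\lambda}x_{ij}^{-2}$. In $\E_\QQ A_K^2$, the terms with two disjoint pairs contribute at most $(\E_\QQ A_K)^2$, by (\ref{corr}). The other terms are bounded by (\ref{rep}) and (\ref{sums}). For large $N$ this gives
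\begin{equation}\label{varA}
\Var_\QQ A_K\le CN^{-16/3}(N^4/\lambda+N^5)\le C/K .
\end{equation}
Next we claim that
\begin{equation}\label{near}
\E_\QQ\int_{(0,K]}u^{-2}\,d\mathcal X_N\to\gamma K .
\end{equation}
The part of the integral over $(0,u_0]$ has mean at most $Cu_0$, by (\ref{sums}). The remaining part is $A_{u_0}-A_K$. It converges in law and, by (\ref{sums}) and (\ref{varA}), is bounded in $L^2$. Letting $u_0\to0$ proves the claim.

By (\ref{rep}), two near pairs share an index with probability at most $CN^7\lambda^6=o(1)$. When this does not happen, keep in $\Lambda$ only the near pairs and the pairs that meet no near pair. Let $\sum'$ denote the sum over the latter. Independence of the $y_i$ and Jensen's inequality give
\[
\log\Lambda\ge\sum_{\rm near}\log(1+\E_yT_{ij})+{\sum}'\,\E_y\log(1+T_{ij}).
\]
By (\ref{rep}), the sum of $\sigma^2x_{ij}^{-2}$ over the discarded pairs has mean at most $C\sigma^2N^6\lambda^3=C\alpha^2K^3=o(1)$. Also $\sigma^2N^{8/3}\to\kappa$ and $N\alpha^4\to0$. Combining (\ref{Tij}), Lemma \ref{Z} and (\ref{near}), we find
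\begin{multline}\label{minor}
\log\frac\Lambda Z\ge\int_{(0,K]}\log\Big(1+\frac{2\kappa}{u^2}\Big)d\mathcal X_N-2\gamma\kappa K\\
+2\kappa(A_K-\E_\QQ A_K)-C\sigma^4\sum_{x_{ij}>\lambda}x_{ij}^{-4}-o(1),
\end{multline}
where $o(1)$ is understood in $\QQ$-probability. By (\ref{varA}) and (\ref{sums}), the first two terms on the second line have $L^1(\QQ)$ norms $O(K^{-1/2})$ and $O(K^{-1})$.

Now let $K\to\infty$ slowly with $N$, and use contiguity, (\ref{tilt}) and Lemma \ref{ind}. Under $\WW'$, the density $D_N=d(\re\PP')/d\WW'$ is bounded below by variables $D_N'\ge0$ that converge in law to $D=\mathcal L_\kappa e^{\beta\xi-\beta^2/2}$. Fatou's lemma gives
\[
\liminf\E D_N'\ge\E D=1=\E D_N .
\]
Hence $\E|D_N-D_N'|\to0$, and $D_N\to D$ in law. We conclude that
\[
\TV(\re\PP',\WW')=\E(1-D_N)_+\to\E(1-D)_+ .
\]
Removing the two conditionings changes the distance by $o(1)$. The limit vanishes only if $D$ is constant, that is, only if $\kappa=\beta=0$. \hfill$\Box$

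\subsection{Proof of Corollary \ref{Cor}}

Use (\ref{dict}) with $v=v_N$. By Theorem \ref{T2}, applied along subsequences, the distance tends to zero if and only if $sN^{5/3}\to0$ and all coefficients of $N(\re f)|_\R$ tend to zero. For $j\ge3$, the coefficient of $x^j$ is $-(2+o(1))\,r^{j-2}Ns^{\Delta_j-1}\re\tau_j$, whatever $v_N\to r^2$ is chosen. The coefficient of $x^2$ vanishes for $v_N=t_0/(2-4\re t_2)$, which does tend to $r^2$. \hfill$\Box$

\section{Examples}\label{Ex}

\subsection{Quadratic Potential}

For $f=0$ and $\Sigma=\C$, (\ref{P}) is also the eigenvalue law of the elliptic Ginibre matrix $H_1+i\sqrt\ep\,H_2$, where $H_1,H_2$ are independent samples of the Wigner ensemble. Its spectrum lies in a fixed disc with probability tending to one, so our limit statements on total variation apply. The Hermitian part of this non-normal matrix is exactly Wigner for every $\ep$. Yet the real parts of its eigenvalues approach the law $\WW$ only when $\ep=o(N^{-5/3})$.

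The form of (\ref{Lk}) is already visible for $N=2$. The real parts then have density proportional to $(x_{12}^2+2\sigma^2)e^{-x_1^2-x_2^2}$. Likewise, $\mathcal L_\kappa$ is the likelihood ratio that changes the intensity $\gamma u^2$ into $\gamma(u^2+2\kappa)$.

\subsection{Cubic Potential}

In (\ref{family}) take $n=2$, $\varphi=0$ and $t_3=s^{3/2}\tau_3$ with $\tau_3$ real and nonzero. Rescale with $v=t_0/(2-4t_2)$. Since $|x^3|_*^2=12$, we have
\[
N\big|(\re f)|_\R\big|_*\sim4\sqrt3\,r|\tau_3|\,N\sqrt s .
\]
There are three regimes. For $s\ll N^{-2}$, the Hermitian part approaches the Wigner ensemble. For $N^{-2}\ll s\ll N^{-5/3}$, it approaches a Hermitian ensemble that is asymptotically singular to the Wigner ensemble. For $N^{-5/3}\ll s\ll1$, every sweeping is asymptotically singular to every Hermitian ensemble.

\section{Conclusion}\label{Con}

For thin ensembles, the deformation of \cite{VPM} can be promoted from densities to joint laws when $\ep=o(N^{-5/3})$, and no choice of sweeping or of Hermitian weight extends this range. The order $N(N\ep)^{3/2}$ of the Bhattacharyya distance is optimal for $N\ep\le1$, apart from an exponentially small term caused by the cut-off.

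We have not determined the optimal order when $N\ep\to\infty$, where Theorem \ref{T1} gives the lower bound $cN$. Nor do we know whether taking real parts gives the best constant when $\ep N^{5/3}$ has a finite positive limit.

\appendix
\section{Proof of Lemma \ref{ind}}\label{App}

We use two known results about $\WW$. First, for each real polynomial $g$, the variable $Y(g)$ is bounded in $L^2$ and converges in law to $|g|_*\xi$ \cite{Jo}. So we may take $g_N=g$ and work under $\WW$.

Second, order the eigenvalues and fix $0<a'<2$. The points $(N^{4/3}(x_{i+1}-x_i),x_i)$ with $|x_i|<a'$ converge to a Poisson process with intensity $u^2(4-x^2)^2du\,dx/(48\pi^2)$ \cite[Theorem 1.4]{BB}. Apply (\ref{rep}) to $\WW'$. Pairs with $x_{ij}\le KN^{-4/3}$ that are not consecutive occur with probability $o(1)$. Such pairs within distance $2-a'$ of $\pm2$ occur with probability $O(K^3(2-a'))$. With probability tending to one there are no eigenvalues farther out. Since $\int_{-2}^2(4-x^2)^2dx=512/15$, letting $a'\to2$ shows that $\mathcal X_N\to\mathcal X$ in law.

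It remains to prove independence. We integrate by parts, as in \cite{Jo,LLW}. For a polynomial $\psi$, write $\psi[x,x']=(\psi(x)-\psi(x'))/(x-x')$. The map
\[
\psi\longmapsto x\psi(x)-2\int\psi[x,x']\,d\mu_{\rm sc}(x')
\]
raises the degree by exactly one. So we can choose $\psi$ whose image is $g$ up to a constant. Let $\mathcal D=N^{-1}\sum_i\psi(x_i)\partial_i$. For smooth $\Theta$ that grows at most polynomially, together with its gradient,
\[
\E\,\mathcal D\Theta=\E[\Theta\widetilde Y],\qquad\widetilde Y=\sum_ix_i\psi(x_i)-\frac1N\sum_{i,j=1}^N\psi[x_i,x_j].
\]
Expand $\sum\delta_{x_i}$ about $N\mu_{\rm sc}$. This shows that $\widetilde Y-Y(g)$ is a constant plus $N^{-1}$ times a fixed linear combination of products $Y(x^k)Y(x^l)$. Since $\E\widetilde Y=0$ and $\E Y(g)\to0$, we get $\widetilde Y-Y(g)\to0$ in $L^1$.

Let $\phi\ge0$ be smooth with compact support in $(0,\infty)$. Put $\Xi=\exp(-\int\phi\,d\mathcal X_N)$ and $\Theta=e^{itY(g)}\Xi$. We have $\mathcal DY(g)\to v_g:=\int\psi g'\,d\mu_{\rm sc}$ in $L^1$. With $u_{ij}=N^{4/3}x_{ij}$,
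\[
|\mathcal D\Xi|\le\frac1N\sum_{i<j}u_{ij}\,|\phi'(u_{ij})|\,|\psi[x_i,x_j]| .
\]
This has mean $O(1/N)$ on $I^N$, by (\ref{rep}), and the complement of $I^N$ contributes an exponentially small amount. Therefore $h_N(t)=\E\Theta$ satisfies
\[
h_N'(t)=i\,\E\,\mathcal D\Theta+o(1)=-t\,v_g\,h_N(t)+o(1),
\]
locally uniformly in $t$. It follows that $\E[e^{itY(g)}\Xi]=e^{-v_gt^2/2}\,\E\Xi+o(1)$. The choice $\phi=0$ identifies $v_g=|g|_*^2$, and general $\phi$ gives joint convergence to an independent pair. \hfill$\Box$

\end{document}
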